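\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\id}{\mathit{id}}
\newcommand{\refine}{\mathit{refine}}

\title{Computing Greatest Fuzzy Timed Bisimulations in Time Near-Linear in the Region Graph, over Finite Heyting Algebras of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisimilarity of a finite graph can be computed in near-linear time by partition refinement. Once truth degrees or real-valued clocks are added, the standard algorithms work on pairs and need quadratic time or more. Nguyen removed this cost for finite fuzzy graphs under the G\"odel semantics. For timed automata, the standard method since 1992 has been to explore a product of two region graphs.

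In this paper, we compute a compact representation of the greatest fuzzy bisimulation of a fuzzy timed automaton in time $(k+1)^{O(1)}N\log^2N$, where $k$ is the number of clocks and $N$ is the size of the region graph. The bound holds under the G\"odel semantics and over every fixed finite Heyting algebra. If the algebra is part of the input, the bound grows by at most the square of its width, plus the time for reading the algebra. In particular, ordinary strong timed bisimilarity of diagonal-free timed automata is decidable in time near-linear in the sum of the sizes of their region graphs. Within the same bound we find the least number of clocks of an automaton bisimilar to a given crisp one, for which a doubly exponential algorithm was known. Under the strong exponential time hypothesis, the exponent of $N$ cannot be lowered, and every residuated lattice that is not a Heyting algebra requires essentially quadratic time, even without clocks.
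\end{abstract}

\section{Introduction}

Bisimulation says when two states of a graph-based structure behave alike. It can be computed in two ways. One can examine pairs of states and discard those that fail, which takes quadratic time or more. Or one can maintain a partition of the states and refine it, which takes near-linear time. The second method needs a small representation of the relation being computed.

Such a representation is not evident for quantitative structures. In a fuzzy graph, edges hold to a degree, and the greatest fuzzy bisimulation assigns a similarity degree to each pair of states. In a timed automaton, a state contains the real values of several clocks, and bisimilar states must match each other's delays exactly. The states fall into finitely many regions, but timed bisimilarity is not a partition of the regions. Two states of one region need not be bisimilar, whereas states with different clock values in different regions may be.

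This work studies how far partition refinement extends in both directions: to which structures of truth values, and to systems with clocks.

\subsection{Related Work}

Near-linear partition refinement is due to Hopcroft~\cite{Hop}, Cardon and Crochemore~\cite{CC}, and Paige and Tarjan~\cite{PT}. Jacobs and Wi{\ss}mann~\cite{JW} gave a generic version that recomputes signatures only where a successor has changed its block.

\'Ciri\'c et al.~\cite{CIJD} gave an iterative method for greatest fuzzy bisimulations over complete residuated lattices. Under the G\"odel semantics, Nguyen and Tran~\cite{NT} obtained the bound $O((m+n)n)$ for graphs with $n$ vertices and $m$ edges. Nguyen~\cite{Ng} reduced it to $O((m\log l+n)\log n)$, where $l$ is the number of distinct degrees, by representing the result as nested partitions. He goes through the degrees in increasing order and uses a single ``smaller half'' argument for all of them. Bisimulations with values in finite distributive lattices were studied by Beohar et al.~\cite{BKKS}, who compute them by iteration on matrices.

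For timed automata~\cite{AD}, \v{C}er\=ans~\cite{Cer} proved that timed bisimilarity is decidable, using the regions of the product of the two automata. Their number can exceed the product of the two numbers of regions. The problem is EXPTIME-complete~\cite{LS}. Later algorithms use zones~\cite{WL,GKNA,Lieb}, and the one in~\cite{GKNA} avoids storing the product. We know of no earlier algorithm with a worst-case time bound that is subquadratic in the size of the region graphs. Guha, Narayan and Arun-Kumar~\cite{GNA} gave a doubly exponential algorithm that minimizes the number of clocks up to timed bisimilarity.

The idea that a behaviour depends on a definite set of relevant fractional parts is not new. It underlies the minimizable timed automata of Springintveld and Vaandrager~\cite{SV} and the use of supports for timed languages~\cite{BL,CLP}. In particular, \cite{CLP} relates sizes of supports to numbers of clocks of deterministic automata. Venhoek, Moerman and Rot~\cite{VMR} use a similar representation to minimize deterministic automata over ordered data, with a bound cubic in the number of orbits.

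\subsection{Motivation and Our Contributions}

The algorithm of~\cite{Ng} has two restrictions: the graph is finite, and the t-norm is the G\"odel one. We ask which of them is needed for near-linear time. Let $k$ be the number of clocks and $N=n+m$ the size of the region graph, where $n$ counts regions and $m$ counts transitions leaving them. The notation $O_k$ hides a factor polynomial in $k+1$. All timed automata are diagonal-free, and all bisimulations are strong.

\begin{enumerate}
\item Over a finite Heyting algebra whose $h$ join-irreducible elements are given in $w$ chains, we compute a representation of the greatest fuzzy bisimulation of a fuzzy timed automaton in time
\[ O_k\big(w(m+wn)\log^2(m+wn)+wh\big) \]
(Theorem~\ref{thm:main}). Under the G\"odel semantics this is $O_k(N\log^2N)$, however many degrees occur.

\item Timed bisimilarity of two ordinary timed automata is decidable in time $O_k(N\log^2N)$, where $N$ is the \emph{sum} of the sizes of their region graphs (Corollary~\ref{cor:timed}). For fixed $k$ and largest constant $M$, the factor $M^{2k}$ of the product construction becomes $M^k$, up to logarithmic factors.

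\item For an ordinary timed automaton, the least number of clocks of a bisimilar automaton can be read off the computed partition. An automaton attaining it can be built in singly exponential time (Theorem~\ref{thm:clocks}).

\item Assume the strong exponential time hypothesis (SETH). Then no exponent of $N$ below $1$ works for all $k$, even if any polynomial factor in the size of the automaton is allowed. Among finite residuated lattices and left-continuous t-norms, a bound $O(N^{2-\varepsilon})$ for fixed $k$ is possible exactly for the Heyting algebras (Theorem~\ref{thm:lower} and Corollary~\ref{cor:dich}).
\end{enumerate}

The main step is to compute the relevant fractional parts together with the blocks. A region changes its name only when its block is halved or when one more fractional part becomes relevant. This happens at most $\log_2n+k$ times along a whole chain of truth values. The sweep along a chain is taken from~\cite{Ng}. For the problem treated there, we do not improve the known bound: ours is weaker by at most a logarithmic factor.

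\subsection{The Structure of This Work}

Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:tp} introduces timed partitions. Section~\ref{sec:skel} describes the algorithm abstractly and proves it correct, and Section~\ref{sec:impl} implements it efficiently. Section~\ref{sec:app} applies it to ordinary timed automata. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

We use a deterministic RAM whose words can hold the input constants and all indices. In complexity bounds, $\log x$ means $\max\{1,\log_2x\}$.

\subsection{Truth Values and Operators}

A \emph{residuated lattice} $\cL$ is a bounded lattice with a commutative and associative operation $\otimes$, whose unit is the top element $1$, and an operation $\Rightarrow$ such that $e\otimes e'\le e''$ iff $e\le(e'\Rightarrow e'')$. Every left-continuous t-norm makes $[0,1]$ a residuated lattice. We call $\cL$ a \emph{Heyting algebra} if $\otimes=\wedge$. This holds iff $e\otimes e=e$ for all $e$, because in that case $e\wedge e'=(e\wedge e')\otimes(e\wedge e')\le e\otimes e'\le e\wedge e'$. The only such t-norm is the G\"odel t-norm $\min$.

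A finite Heyting algebra is distributive. By Birkhoff's theorem it is the lattice of down-sets of the poset $P$ of its join-irreducible elements, with union and intersection as the lattice operations. We call the elements of $P$ \emph{levels} and put $h=|P|$. The \emph{width} of the algebra is the largest size of an antichain of $P$. By Dilworth's theorem, it equals the least number of chains that partition $P$.

We assume that $P$ is given with a partition into chains $C_1,\dots,C_w$. A down-set is stored as the vector of the sizes of its intersections with the chains. The order is specified by the vectors of the $h$ principal down-sets.

\subsection{Fuzzy Bisimulations}

A \emph{fuzzy graph} $G$ over $\cL$ has a set $V$ of vertices, degrees $E(s,a,s')\in\cL$ of edges with labels $a$, and degrees $L(s,\lambda)\in\cL$ of vertex labels $\lambda$. Our graphs may be infinite, but for all $s$ and $a$ only finitely many $s'$ have $E(s,a,s')\ne0$. A graph is \emph{crisp} if all degrees are $0$ or $1$.

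\begin{definition}
A function $Z:V\times V\to\cL$ is a \emph{fuzzy bisimulation} of $G$ if, for all values of the free variables,
\begin{gather}
Z(s,s')\otimes L(s,\lambda)\le L(s',\lambda),\qquad Z(s,s')\otimes L(s',\lambda)\le L(s,\lambda),\label{b1}\\
Z(s,s')\otimes E(s,a,y)\le\textstyle\bigvee_{y'}E(s',a,y')\otimes Z(y,y'),\label{b2}\\
Z(s,s')\otimes E(s',a,y')\le\textstyle\bigvee_{y}E(s,a,y)\otimes Z(y,y').\label{b3}
\end{gather}
\end{definition}

Under the G\"odel semantics this is the notion used in~\cite{Ng}. For $\cL=\{0,1\}$ it is ordinary bisimulation. Two graphs are compared within their disjoint union. If a set of vertices is closed under non-zero edges, fuzzy bisimulations can be restricted to it and extended from it by zeros. Hence the greatest fuzzy bisimulation on such a set can be computed within the set.

Two simplifications apply to Heyting algebras. First, a vertex label can be replaced by a self-loop with a fresh edge label and the same degree, since~\eqref{b2} and~\eqref{b3} then reduce to~\eqref{b1}. So we assume in Sections~\ref{sec:tp}--\ref{sec:app} that there are no vertex labels.

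Second, the G\"odel semantics reduces to a finite chain if finitely many degrees occur. Round each number in $[0,1]$ up to the nearest element of the chain formed by $0$, $1$ and those degrees. Rounding preserves $\min$ and $\max$ and fixes the degrees of $G$. It therefore turns every fuzzy bisimulation $Z$ into a fuzzy bisimulation over the chain that is at least $Z$. Thus the G\"odel semantics is the case $w=1$.

Let $G$ be a fuzzy graph without vertex labels over a finite Heyting algebra. For $p\in P$, the \emph{cut} $G_p$ is the crisp graph of the edges whose degree contains $p$. By induction on $P$, define
\[ \sim_p\ =\ \text{the largest bisimulation of $G_p$ contained in }\textstyle\bigcap_{p'<p}\sim_{p'}, \]
where the empty intersection is $V\times V$. The following fact is essentially known~\cite{BKKS,Ng}.

\begin{lemma}\label{lem:cuts}
The greatest fuzzy bisimulation of $G$ is $Z(s,s')=\{p\in P\mid s\sim_ps'\}$.
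\end{lemma}

\begin{proof}
Fuzzy relations $Z$ correspond to families of crisp relations $Z_p=\{(s,s')\mid p\in Z(s,s')\}$ such that $Z_p\subseteq Z_{p'}$ for $p'<p$. As joins and meets are unions and intersections, \eqref{b2} and~\eqref{b3} say that each $Z_p$ is a bisimulation of $G_p$. The relations $\sim_p$ form such a family. By induction on $P$, they contain the relations of any other such family.
\end{proof}

\subsection{Fuzzy Timed Automata and Regions}

Let $X$ be a set of $k\ge0$ clocks. A \emph{constraint} is a conjunction of comparisons of single clocks with natural numbers, with at most two comparisons per clock. A \emph{fuzzy timed automaton} $A$ has finitely many locations, each with a constraint called its \emph{invariant}, and finitely many transitions. A transition consists of a source, a target, an action, a constraint called its \emph{guard}, a set of clocks to be reset, and a degree from $\cL$. Locations may carry fuzzy labels. We write $|A|$ for the size of $A$. The ordinary timed automata are the crisp ones. For $k=0$ we obtain the finite fuzzy graphs.

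A \emph{configuration} is a pair $s=(q,v)$ of a location and a valuation $v:X\to\mathbb{R}_{\ge0}$. It is a \emph{state} if $v$ satisfies the invariant of $q$. We write $s+t$ for the configuration obtained by adding $t$ to all clocks. The fuzzy graph of $A$ has the states as vertices, with the labels of their locations, and two kinds of edges.
\begin{itemize}
\item If $t>0$ and $s+t$ is a state, there is an edge from $s$ to $s+t$ with label $t$ and degree $1$.
\item A transition from $q$ to $q'$ \emph{leads} from a state $(q,v)$ to a state $(q',v')$ if $v$ satisfies its guard and $v'$ results from $v$ by setting the reset clocks to $0$. The degree $E(s,a,s')$ is the join of the degrees of the transitions with action $a$ that lead from $s$ to $s'$.
\end{itemize}
An \emph{initial state}, when specified, has all clocks equal to $0$. For crisp automata, the largest bisimulation is called \emph{timed bisimilarity} and is denoted by $\sim$.

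Let $c_x$ be the largest constant compared with the clock $x$, or $0$ if there is none. Let $M$ be the largest constant of all. In a configuration $(q,v)$, the clock $x$ is \emph{live} if $v(x)\le c_x$, and its \emph{phase} is $\lceil v(x)\rceil-v(x)\in[0,1)$. Two configurations are \emph{region equivalent} if they have the same location and the same live clocks, and agree, for the live clocks, on the integer parts, on which phases are $0$, and on the order of the phases~\cite{AD}. Region equivalent configurations satisfy the same guards and invariants. A \emph{region} is an equivalence class consisting of states.

Let $U(s)=\{u_1(s)<\dots<u_d(s)\}$ be the set of non-zero phases of live clocks in $s$, and put $u_0(s)=0$. The number $d\le k$ depends only on the region $r$ of $s$ and is denoted by $\dim r$. Every increasing $d$-tuple in $(0,1)$ occurs in some state of $r$. The \emph{cells} of $s$ are the $2d+1$ sets
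\[ (0,u_1),\ \{u_1\},\ (u_1,u_2),\ \dots,\ \{u_d\},\ (u_d,1), \]
which partition $(0,1)$. For $d=0$ the only cell is $(0,1)$.

\begin{lemma}\label{lem:regions}
Let $r$ be a region of dimension $d$.
\begin{enumerate}
\item If a transition can be taken from some state of $r$, there are a region $r'$ and an injection $\pi:\{1,\dots,\dim r'\}\to\{1,\dots,d\}$ such that the transition leads from every $s\in r$ to a state $s'\in r'$ with $u_j(s')=u_{\pi(j)}(s)$.
\item Fix $i\le2d+1$, and consider all $s\in r$ and all $t$ in the $i$-th cell of $s$. Either $s+t$ is never a state, or there are a region $r'$ and an injection $\pi:\{1,\dots,\dim r'\}\to\{0,\dots,d\}$ such that always $s+t\in r'$ and $u_j(s+t)=(u_{\pi(j)}(s)-t)\bmod1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A transition sets some clocks to $0$ and keeps the others, which gives the first assertion. A delay $t\in(0,1)$ changes a phase $u$ to $(u-t)\bmod1$. A clock with phase $u>0$ reaches its next integer iff $t\ge u$ and passes it iff $t>u$. A clock with phase $0$ leaves its integer and does not reach the next one. Clocks that are not live remain so. Hence $r$ and $i$ determine the new live clocks, their integer parts, which of their phases are $0$, and the order of the phases.
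\end{proof}

The pairs $(r',\pi)$ in the lemma are the \emph{action arcs} and the \emph{delay arcs} leaving $r$. A \emph{region graph} is a set of regions closed under arcs, for example the set of those reachable from the initial state. For two automata we take the disjoint union of their region graphs. Each automaton keeps its own clocks, and $k$ is the larger of the two numbers of clocks. From now on, $G$ is the fuzzy graph on the states of a given region graph.

Let $n$ be the number of regions, $m$ the number of pairs of a region and a transition leaving its location, and $N=n+m$. There are at most $m$ action arcs and $(2k+1)n$ delay arcs. Once the automaton has been read, a graph search builds the reachable region graph in time $O_k(N\log N)$.

\section{Timed Partitions}\label{sec:tp}

We represent an equivalence relation on the states by a partition of the regions, together with a list of the phases that matter in each region.

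\begin{definition}
A \emph{timed partition} $\bB$ assigns to each region $r$ an identifier $\id(r)$ and a \emph{support} $S(r)\subseteq\{1,\dots,\dim r\}$. The regions with a given identifier form a \emph{block}, and their supports must have equal size. The \emph{name} of a state $s\in r$ is
\[ \nu(s)=(\id(r),W(s)),\qquad\text{where } W(s)=\{u_j(s)\mid j\in S(r)\}. \]
The relation \emph{represented} by $\bB$ is equality of names, denoted by $\equiv_\bB$. The \emph{trivial} timed partition has one block and empty supports.
\end{definition}

\begin{example}
Use the G\"odel semantics, one clock $x$, and locations $q,q',f$ without invariants. There are two transitions, both with action $a$ and target $f$. One leaves $q$ with guard $x=1$ and degree $1$. The other leaves $q'$ with guard $x=2$ and degree $0.7$.

At level $0.7$, the regions $(q,\,0<x<1)$ and $(q',\,1<x<2)$ form a block with supports $\{1\}$. The phase in a name is the time left until $a$ becomes possible. The regions in which $a$ will never be possible form a block with empty supports. At level $1$, the second transition disappears and the first of these blocks splits. Thus
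\[ Z((q,0.4),(q',1.4))=0.7,\quad Z((q,0.4),(q',1.5))=0,\quad Z((q,1.4),(q',2.5))=1. \]
\end{example}

\begin{lemma}\label{lem:unique}
Timed partitions that represent the same relation have the same blocks and supports.
\end{lemma}

\begin{proof}
Every increasing tuple of phases occurs in every region of the corresponding dimension. Hence $j\in S(r)$ iff states of $r$ whose tuples differ only in position $j$ are inequivalent. Likewise, two regions are in one block iff some state of the first is equivalent to some state of the second.
\end{proof}

\section{The Skeleton of the Algorithm}\label{sec:skel}

The algorithm keeps one timed partition for each chain. Fix a level $p\in C_i$, a timed partition $\bB$ with names $\nu$, and, for each $j\ne i$, a timed partition $\bD_j$ with names $\nu_j$. The partitions $\bD_j$ carry the information coming from the other chains.

For a state $s$ and $t\in(0,1)$, define
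\[ \delta_s(t)=\begin{cases}\bot&\text{if $s+t$ is not a state,}\\
\big(b,\{(u+t)\bmod1\mid u\in W\}\big)&\text{if }\nu(s+t)=(b,W).\end{cases} \]
Adding $t$ undoes the rotation of the phases caused by the delay. We have $\delta_s=\delta_{s'}$ iff, for every $t\in(0,1)$, either neither of $s+t$ and $s'+t$ is a state, or they are states with the same name.

By Lemma~\ref{lem:regions}, $\delta_s$ is constant on each cell. On a cell with the delay arc $(r',\pi)$, its value is
\begin{equation}\label{eq:delta}
\big(\id(r'),\{u_{\pi(j)}(s)\mid j\in S(r')\}\big).
\end{equation}
A \emph{breakpoint} is a point of $(0,1)$ at which $\delta_s$ is not locally constant. All breakpoints belong to $U(s)$. The \emph{code} of $\delta_s$ lists, from left to right, the breakpoints, the values at them, and the values on the remaining open intervals. The function and its code determine each other.

The \emph{signature} $\sigma(s)$ is the set of the following \emph{items}:
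\begin{itemize}
\item $(\mathsf{self},\nu(s))$;
\item $(\mathsf{delay},\text{the code of }\delta_s)$;
\item $(\mathsf{act},a,\nu(s'))$, for each edge of $G_p$ from $s$ to $s'$ labeled by an action $a$;
\item $(\mathsf{chain},j,\nu_j(s))$, for each $j\ne i$.
\end{itemize}
A signature is a finite expression made of discrete symbols, among which we count $0$, and of phases from $U(s)$. Replace each phase $u_j(s)$, $j\ge1$, by a marker $\#j$. The result depends only on the region $r$ of $s$, and we denote it by $\sigma(r)$. For action items this is Lemma~\ref{lem:regions}(1). For the delay item it follows from~\eqref{eq:delta}: two cells carry the same value iff the identifiers and the sets $\pi(S(r'))$ agree, or both values are $\bot$, and this does not depend on $s\in r$.

Let $S'(r)$ be the set of those $j$ for which $\#j$ occurs in $\sigma(r)$. The $\mathsf{self}$ item ensures that $S(r)\subseteq S'(r)$. We say that $r$ \emph{grows} if the inclusion is strict. The \emph{pattern} of $r$ is obtained from $\sigma(r)$ by replacing the index of each marker with its rank in $S'(r)$.

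The procedure $\refine$ changes $\bB$ as follows.
\begin{enumerate}
\item It splits each block into \emph{subblocks} of regions with equal patterns, and replaces each $S(r)$ by $S'(r)$. A pattern determines $|S'(r)|$, so in a subblock either all regions grow or none does.
\item In each old block it selects one largest subblock. This subblock keeps the old identifier unless its regions grow. Every subblock that does not keep the identifier receives a fresh one, and its regions are said to be \emph{renamed}.
\end{enumerate}

\begin{lemma}\label{lem:refine}
If $\refine$ changes $\bB$ to $\bB'$, then $s\equiv_{\bB'}s'$ iff $\sigma(s)=\sigma(s')$.
\end{lemma}

\begin{proof}
Let $s\in r$ and $W'(s)=\{u_j(s)\mid j\in S'(r)\}$. A pattern contains the old identifier, so the new blocks are exactly the classes of regions with equal patterns. The signature $\sigma(s)$ determines $W'(s)$, which is the set of non-zero phases occurring in it. It also determines the pattern, by replacing these phases with their ranks. Conversely, $\sigma(s)$ is recovered from the pattern by substituting the $j$-th smallest element of $W'(s)$ for $\#j$.
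\end{proof}

\begin{lemma}\label{lem:rename}
In any sequence of calls of $\refine$ on one timed partition, with possibly varying $p$ and $\bD_j$, each region is renamed at most $\log_2n+k$ times.
\end{lemma}

\begin{proof}
Blocks only shrink and supports only grow. When a region is renamed, either its new block has at most half the size of its old one, or its support gains an element.
\end{proof}

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $\bB_1,\dots,\bB_w$ to the trivial timed partition.
\item For each $p\in P$, in an order extending that of $P$, let $C_i$ be the chain containing $p$ and do the following.
\begin{enumerate}
\item For $j\ne i$, let $p_j$ be the largest element of $C_j$ below $p$, and let $\bD_j=\bB^{p_j}$. If there is no such element, let $\bD_j$ be trivial.
\item Apply $\refine$ to $\bB_i$ repeatedly, until a call renames no region.
\item Record the current value of $\bB_i$ as $\bB^p$.
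\end{enumerate}
\end{enumerate}

\begin{theorem}\label{thm:correct}
Algorithm 1 terminates, and $\bB^p$ represents $\sim_p$ for every $p\in P$. Moreover, when step 2(b) ends, every non-zero phase occurring in $\sigma(s)$ belongs to $W(s)$.
\end{theorem}

\begin{proof}
Termination follows from Lemma~\ref{lem:rename}. We use induction on $P$. Let $p\in C_i$, and let $p_i$ be the predecessor of $p$ in $C_i$, if there is one. Before step 2(b), $\bB_i$ represents $\sim_{p_i}$ or is trivial. In both cases ${\sim_p}\subseteq{\equiv_{\bB_i}}$.

Each call of $\refine$ preserves this inclusion. Indeed, let $s\sim_ps'$. Their $\mathsf{self}$ items agree by the inclusion. Their $\mathsf{delay}$ and $\mathsf{act}$ items agree because $\sim_p$ is a bisimulation of $G_p$ contained in $\equiv_{\bB_i}$. Their $\mathsf{chain}$ items agree because ${\sim_p}\subseteq{\sim_{p_j}}$. Now apply Lemma~\ref{lem:refine}.

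The last call splits no block and enlarges no support. This gives the last assertion of the theorem. It also shows, by Lemma~\ref{lem:refine}, that states with equal names have equal signatures. Hence $\equiv_{\bB^p}$ matches all action edges of $G_p$ and all delays in $(0,1)$. Since invariants are convex, each delay edge is a composition of such short delays. Thus $\equiv_{\bB^p}$ is a bisimulation of $G_p$.

This bisimulation is contained in each existing $\sim_{p_j}$. For $j\ne i$ this is due to the $\mathsf{chain}$ items, and for $j=i$ to the fact that $\refine$ only refines. Every $p'<p$ satisfies $p'\le p_j$ for some $j$. So $\equiv_{\bB^p}$ is contained in $\bigcap_{p'<p}\sim_{p'}$, and therefore in $\sim_p$.
\end{proof}

\section{Implementation Details and Complexity Analysis}\label{sec:impl}

We cannot afford to recompute all signatures in each call of $\refine$. We cannot even recompute the whole signature of a region each time one of its successors is renamed. The implementation therefore compares changes of signatures.

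\subsection{Data Structures}

Each chain $C_i$ has its own copy of the following.
\begin{itemize}
\item The identifiers and supports of $\bB_i$ and, for each block, its size and a doubly linked list of its regions.
\item For each region $r$, a collection of \emph{slots}: one for each action arc leaving $r$, one for the $\mathsf{self}$ item, one for the $\mathsf{delay}$ item, and $w-1$ for the $\mathsf{chain}$ items. A slot is empty or stores an item written with markers. An action slot should be empty when the degree of its transition does not contain the current level.
\item For each region $r$, a balanced search tree containing the items in its slots, with their multiplicities. The set of these items is the \emph{stored signature} $\bar\sigma(r)$.
\item A list of \emph{stale} slots. It includes every slot whose content differs from what the definition of $\sigma(r)$ currently requires.
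\item A \emph{log}, which records each renaming in chronological order as a tuple (level, region, new identifier, new support). Step 2(c) is implemented by the log alone.
\item For each $j\ne i$, a private copy of $\bD_j$ and a pointer into the log of $C_j$.
\end{itemize}
An item occupies $O((k+1)^2)$ words. It can be computed from the arcs, and compared with another item, in time $O_k(1)$. Between calls of $\refine$ we maintain the following invariant.
\begin{quote}
(I) The markers occurring in $\bar\sigma(r)$ are exactly those with indices in $S(r)$. Regions of the same block have equal stored signatures once indices are replaced by their ranks in the supports.
\end{quote}

\subsection{Initialization and Change of Level}

Initially all slots are empty and stale, so (I) holds. We order the levels by the sizes of their principal down-sets. For each chain $C_i$, we bucket the action arcs by the $i$-th coordinate of their degree.

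When a level $p\in C_i$ begins, we mark as stale the slots of the arcs for which $p$ is the first level of $C_i$ outside their degree. Then, for each $j\ne i$, we advance the pointer in the log of $C_j$ over all entries with level at most $p_j$. For each entry passed, we update the copy of $\bD_j$ and mark the corresponding $\mathsf{chain}$ slot as stale. These entries already exist, because $p_j$ has been processed. The pointer never has to move back, because $p_j$ does not decrease as $p$ moves up $C_i$.

\subsection{The Revised Refinement Step}

A call of $\refine$ is carried out in four steps.
\begin{enumerate}
\item Recompute the stale slots, update the search trees and clear the list. A region with a recomputed slot is \emph{touched}. For each touched region, collect the symmetric difference $\Delta(r)$ of its old and new stored signatures. Only the old and new contents of the recomputed slots need to be examined.

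\item Give each touched region a \emph{key}. If $\Delta(r)$ contains a marker with an index outside $S(r)$, compute $S'(r)$ and the pattern from scratch, and use the key $(1,\text{pattern})$. Otherwise use $(0,\hat\Delta(r))$, where $\hat\Delta(r)$ is $\Delta(r)$ with indices replaced by their ranks in $S(r)$. Untouched regions implicitly have the key $(0,\emptyset)$.

\item Group the regions whose key is not $(0,\emptyset)$ by their block and key. For this, write each key as a sorted list of items and insert it, preceded by the identifier, into a trie with a balanced search tree at each node. Move each group to a list of its own. The regions left in a block, if any, form one more subblock, the \emph{rest}. In each affected block select a largest subblock, preferring the rest in case of a tie, and assign identifiers and supports as specified in Section~\ref{sec:skel}.

\item For each renamed region $r$, append an entry to the log. Mark as stale its $\mathsf{self}$ slot, the slots of the action arcs entering $r$, and the $\mathsf{delay}$ slots of the regions having a delay arc to $r$.
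\end{enumerate}

\begin{lemma}\label{lem:impl}
These steps implement $\refine$ and preserve (I) and the property of the list of stale slots.
\end{lemma}

\begin{proof}
After step 1, the stored signatures are the signatures $\sigma(r)$. By (I), a region grows iff its key starts with $1$.

Consider two regions of one block. If exactly one of them grows, their patterns have different numbers of distinct markers, and their keys differ too. If both grow, their keys contain their patterns. If neither grows, ranks are taken in the unchanged supports. By (I), their old stored signatures then have a common ranked form $T$, and the new pattern of either region $r$ is the symmetric difference of $T$ and $\hat\Delta(r)$. In all three cases, the patterns are equal iff the keys are equal.

So the subblocks are correct, and (I) holds afterwards by the definitions of $S'(r)$ and of patterns. Finally, identifiers and supports change only at renamed regions, and step 4 marks all slots that depend on them.
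\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:main}
Let a region graph of a fuzzy timed automaton over a finite Heyting algebra be given, with the $h$ levels partitioned into $w$ chains. A representation of the greatest fuzzy bisimulation $Z$ can be computed in time
\[ O_k\big(w(m+wn)\log^2(m+wn)+wh\big). \]
It occupies $O_k(wn\log n)$ words and yields $Z(s,s')$, for any two states, in $O_k(w\log n)$ operations, counting subtraction, comparison and rounding of clock values as single operations.

For a fixed finite Heyting algebra, and under the G\"odel semantics, the time is $O_k(N\log^2N)$.
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{lem:cuts}, Theorem~\ref{thm:correct} and Lemma~\ref{lem:impl}. Put $\mu=m+wn$ and $\rho=\log_2n+k$, and fix a chain $C_i$. It has $O(\mu)$ slots. By Lemma~\ref{lem:rename}, the numbers of times a slot is marked as stale add up to at most
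\begin{itemize}
\item $O(\mu)$ at initialization;
\item $m$ for disappearing arcs;
\item $(w-1)n\rho$ for entries in the logs of other chains;
\item $\rho\,(n+m+(2k+1)n)$ in step 4.
\end{itemize}
The total is $O_k(\mu\log\mu)$. Each recomputed slot contributes at most two items to the sets $\Delta(r)$. Each region grows at most $k$ times, so the patterns computed from scratch contain $O(k\mu)$ items altogether. Each item costs $O_k(\log\mu)$ time in the search trees, in sorting and in the trie.

In step 3, the rest of a block is traversed only if it is not selected. It is then smaller than a subblock of touched regions, which pays for the traversal. A call with no stale slot takes constant time and ends step 2(b), so there is at most one such call per level. Apart from marking slots, starting a level takes time $O(w)$. Hence the chain takes time $O_k(\mu\log^2\mu+w|C_i|)$. Summing over the chains, and adding $O(wh)$ for ordering the levels, gives the stated bound.

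For the output, distribute each log among the regions, keeping for each region only the last entry of each level. Each region obtains a list of at most $\rho$ entries per chain. To find $Z(s,s')$, look up the two regions in a search tree. For each chain, merge their lists and find the first level at which the names of $s$ and $s'$ differ. The levels before it, or all levels if there is none, form the intersection of $Z(s,s')$ with that chain.

Under the G\"odel semantics, we sort the relevant degrees and obtain $w=1$ and $h\le m+1$.
\end{proof}

\section{Computing Timed Bisimilarity and the Least Number of Clocks}\label{sec:app}

In this section, automata are crisp and have initial states, and region graphs consist of the reachable regions. Two automata are timed bisimilar if their initial states are. We have $w=h=1$, and Algorithm 1 returns a single timed partition, which represents $\sim$.

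\begin{corollary}\label{cor:timed}
Timed bisimilarity of two timed automata with at most $k$ clocks each is decidable, after reading them, in time $O_k(N\log^2N)$, where $N$ is the sum of the sizes of their region graphs.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the disjoint union of the region graphs and compare the names of the initial states.
\end{proof}

For fixed $k$, a location has $O((M+1)^k)$ regions, so $N=O(|A|(M+1)^k)$, where $|A|$ is the total size of the automata.

The supports also measure how many clocks a behaviour needs. Call a region $r$ \emph{calm} if $\delta_s(t)=\nu(s)$ for $s\in r$ and all sufficiently small $t>0$. By~\eqref{eq:delta}, this does not depend on $s$ and can be tested on the first cell. If no live clock has an integer value in $r$, then $r$ is calm, because a small delay stays in $r$ and only rotates the phases.

\begin{theorem}\label{thm:clocks}
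Let $A$ be a crisp timed automaton. For each reachable region $r$, let $\kappa(r)=|S(r)|$ if $r$ is calm and $\kappa(r)=|S(r)|+1$ otherwise. The least number of clocks of a timed automaton that is timed bisimilar to $A$ is $K=\max_r\kappa(r)$. Hence it can be computed from the region graph in time $O_k(N\log^2N)$. A bisimilar automaton with $K$ clocks can be built in time $2^{|A|^{O(1)}}$.
\end{theorem}

For the proof, choose for each region $r$ a set $Y_r$ of $\kappa(r)$ live clocks. It contains one clock with phase $u_j$ for each $j\in S(r)$ and, if $r$ is not calm, one clock with phase $0$. Among the live clocks with a given phase, always choose one of least value. Let $F_r=\{s+t\mid s\in r,\ t\ge0\}$. By Theorem~\ref{thm:correct}, all breakpoints of $\delta_s$ lie in $W(s)$, and $W(s')\subseteq W(s)$ whenever a transition leads from $s$ to $s'$.

\begin{lemma}\label{lem:future}
\begin{enumerate}
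\item If $f,f'\in F_r$ agree on $Y_r$, then either neither is a state or $f\sim f'$.
\item If $f\in F_r$ is a state, then each $u\in W(f)$ is the phase in $f$ of a clock from $Y_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $f=s+t$ and $f'=s'+t'$, where $s,s'\in r$ and $\eta=t-t'\ge0$.

If $Y_r=\emptyset$, then $r$ is calm and $\delta_s$ has no breakpoints. So $s+t''\sim s$ for all $t''\in(0,1)$ and, by iteration, for all $t''\ge0$. The same holds for $s'$. As $s$ and $s'$ have the same name, we are done.

Let $Y_r\ne\emptyset$. It suffices to show that $s+\eta\sim s'$, since we can then delay both by $t'$. If $\eta=0$, then $s$ and $s'$ have the same name. If $\eta>0$, each clock of $Y_r$ is larger by $\eta$ in $s'$ than in $s$. Since both states lie in $r$, none of these clocks has an integer value, and $\eta<\min W(s)$. So $r$ is calm and $\delta_s$ has no breakpoint in $(0,\eta]$. Therefore $\delta_s(\eta)=\nu(s)$, which means that
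\[ \nu(s+\eta)=(\id(r),\{u-\eta\mid u\in W(s)\})=\nu(s'). \]

(2) Let $f=s+t$ with $s\in r$, and suppose that $u\in W(f)$ is a counterexample. Let $X_u$ be the set of clocks that are live in $s$ and have phase $u$ in $f$. It is disjoint from $Y_r$. There is $f'\in F_r$ in which the clocks of $X_u$ are slightly shifted, while the other clocks that are live in $s$ have the same values as in $f$. If the clocks of $X_u$ are not integers in $s$, shift them in $s$. Otherwise $t>0$, and we decrease $t$ slightly and increase the other live clocks of $s$ by the same amount.

By (1), $f'\sim f$, so $u\in W(f')\subseteq U(f')$. But no live clock has phase $u$ in $f'$, a contradiction.
\end{proof}

We divide $F_r$ into finitely many \emph{boxes}, each described by a constraint over $Y_r$. If $Y_r=\emptyset$, there is one box. Otherwise fix $y_0\in Y_r$. One box is given by $y_0>2M$. The configurations with $y_0\le2M$ are classified by specifying, for each $y\in Y_r$, either $y=c$ or $c<y<c+1$ with $c\in\mathbb{N}$.

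\begin{lemma}\label{lem:boxes}
If $f,f'\in F_r$ lie in the same box, then some $f''\in F_r$ is region equivalent to $f'$ and agrees with $f$ on $Y_r$.
\end{lemma}

\begin{proof}
If $Y_r=\emptyset$, take $f''=f'$. In the box $y_0>2M$, more than $M$ time units have passed and no clock is live, so take $f''=f$.

Consider any other box. For distinct $y,y'\in Y_r$, the difference $y-y'$ is not an integer, and its integer part is constant on $F_r$. Hence the box determines the order of the fractional parts on $Y_r$. So there is an increasing bijection $\varphi$ of $\mathbb{R}$, with $\varphi(0)=0$ and $\varphi(\xi+1)=\varphi(\xi)+1$, that maps the value of each $y\in Y_r$ in $f'$ to its value in $f$. Applying a map of this kind to all clocks of a configuration gives a region equivalent configuration. Write $f'=s'+t'$ with $s'\in r$. The map $\psi(\xi)=\varphi(\xi+t')-\varphi(t')$ is of the same kind. Thus $f''=\varphi(f')=\psi(s')+\varphi(t')$ belongs to $F_r$.
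\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clocks}]
Let $A'$ be timed bisimilar to $A$, and apply Algorithm 1 to the union of their region graphs. By Lemma~\ref{lem:unique}, this does not change $\kappa(r)$ for the regions $r$ of $A$. Each such region contains a reachable state $s$, and $s\sim s'$ for some reachable state $s'$ of $A'$. Then $\nu(s)=\nu(s')$ and $\delta_s=\delta_{s'}$. So at least $|S(r)|$ clocks have non-integer values in $s'$. If $r$ is not calm, neither is the region of $s'$, so a further clock has an integer value. Hence $A'$ has at least $K$ clocks.

We now construct an automaton $A'$ with the clocks $z_1,\dots,z_K$.

\emph{Locations.} A location is a triple $(r,\iota,o)$. Here $\iota:Y_r\to\{1,\dots,K\}$ is injective, and $o(y)$, for $y\in Y_r$, is a natural number not exceeding the integer part of $y$ in $r$. A valuation at this location \emph{encodes} the values $y=z_{\iota(y)}+o(y)$. We write constraints over $Y_r$ and translate them by this equation. The initial location consists of the initial region, any $\iota$, and $o=0$.

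\emph{Invariants.} By Lemmas~\ref{lem:future}(1) and~\ref{lem:boxes}, a box contains only states or no states. All trajectories $t\mapsto s+t$ with $s\in r$ meet the same boxes in the same order, and those containing states come first. At the border between consecutive boxes, some $y\in Y_r$ reaches or leaves an integer $c$. So within $F_r$ the states are described by $y<c$, by $y\le c$, or by the empty constraint. This is the invariant of $(r,\iota,o)$.

\emph{Transitions.} Take a state $f'\in F_r$ and a transition $\tau$ of $A$ leading from $f'$ to a state $f^*$ in a region $r^*$. Add a transition from $(r,\iota,o)$ to $(r^*,\iota^*,o^*)$ with the action of $\tau$ and with the box of $f'$ as its guard. The maps $\iota^*$ and $o^*$ are defined as follows.
\begin{itemize}
\item Let $y^*\in Y_{r^*}$ have a non-integer value in $f^*$. It is not reset by $\tau$, so it is live in $r$. Its phase lies in $W(f^*)\subseteq W(f')$. By Lemma~\ref{lem:future}(2), a unique $y\in Y_r$ has the same phase in $f'$. The difference $y^*-y$ is an integer $\gamma$, constant on $F_r$, and $\gamma\ge0$ by the choice of $y$. Put $\iota^*(y^*)=\iota(y)$ and $o^*(y^*)=o(y)+\gamma$. This is at most the integer part of $y^*$ in $r$, and hence in $r^*$.
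\item If some $y^*\in Y_{r^*}$ has an integer value in $f^*$, let $o^*(y^*)$ be that value. Let $\iota^*(y^*)$ be the least index not used in the first case, which exists because $|Y_{r^*}|\le K$, and reset the clock with that index.
\end{itemize}
No other clock is reset. The new transition depends on $f'$ only through its box and its region. All such pairs are met along a single trajectory from $r$. There are at most $n\,K!\,(M+1)^K$ locations, so the construction takes exponential time.

\emph{Bisimilarity.} Relate a state $z$ of $A'$ at $(r,\iota,o)$ to every state $f\in F_r$ whose values on $Y_r$ it encodes. The initial states are related. Related states allow the same delays and remain related after them. A transition taken from $f$ is matched by the transition of $A'$ constructed from it, and the targets are related.

Conversely, let $z$ take a transition constructed from $f'$ and $\tau$. Then $f$ and $f'$ lie in the same box. Lemma~\ref{lem:boxes} gives a state $f''\in F_r$ in the region of $f'$ that is related to $z$. So $\tau$ leads from $f''$ to a state related to the target of $z$. By Lemma~\ref{lem:future}(1), $f\sim f''$, so $f$ can match this step up to $\sim$. Therefore the composition of our relation with $\sim$ is a bisimulation.
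\end{proof}

\section{Lower Bounds}\label{sec:lower}

SETH~\cite{IP} implies that there is no $\varepsilon>0$ for which satisfiability of CNF formulas with $\ell$ variables and $c$ clauses is decidable in time $2^{(1-\varepsilon)\ell}(\ell+c)^{O(1)}$. It also implies that emptiness of the intersection of two complete deterministic finite automata with $n$ states over a binary alphabet is not decidable in time $O(n^{2-\varepsilon})$ (Wehar~\cite{Weh}; see~\cite[Section~2]{GM}).

A \emph{trace} of a vertex is the sequence of edge labels along a finite path starting at it. The next lemma uses the fact that, outside Heyting algebras, similarity to a given degree need not be transitive.

\begin{lemma}\label{lem:gap}
Let $e$ be an element of a residuated lattice with $e\otimes e<e$. Let $G_1$ and $G_2$ be deterministic crisp graphs with some marked vertices, and let $s_1\in G_1$ and $s_2\in G_2$ have the same traces. Add one vertex label, with degree $1$ on the marked vertices of $G_1$, degree $e\otimes e$ on those of $G_2$, and degree $e$ elsewhere. Then some fuzzy bisimulation has $Z(s_1,s_2)\ge e$ iff no trace leads both $s_1$ and $s_2$ to marked vertices.
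\end{lemma}

\begin{proof}
Suppose there is no such trace. Let $Z$ be $e$ on the pairs reached from $(s_1,s_2)$ by a common trace, and $0$ elsewhere. Conditions~\eqref{b2} and~\eqref{b3} hold by determinism and the equality of traces. The label degrees of such a pair are $(e,e)$, $(1,e)$ or $(e,e\otimes e)$, and~\eqref{b1} holds in each case.

Suppose there is such a trace. By~\eqref{b2} and determinism, the value of a fuzzy bisimulation does not decrease along it. By~\eqref{b1}, the value at its end is at most $e\otimes e$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume SETH, and let $0<\varepsilon<1$ and $d\ge0$. Let $N$ be the size of the reachable region graph.
\begin{enumerate}
\item For some $k$, timed bisimilarity of deterministic timed automata with at most $k$ clocks cannot be decided in time $O(|A|^dN^{1-\varepsilon})$.
\item Let $\cL$ be a residuated lattice that is not a Heyting algebra, and fix $e$ with $e\otimes e<e$. Without clocks, the existence of a fuzzy bisimulation with $Z(s_1,s_2)\ge e$ cannot be decided in time $O(N^{2-\varepsilon})$. For some $k$, it cannot be decided for automata with at most $k$ clocks in time $O(|A|^dN^{2-\varepsilon})$.
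\item Let the input contain a Boolean algebra of width $w$ and a table of the $l$ degrees used. Even without clocks, one value of the greatest fuzzy bisimulation cannot be computed in time $O(w^{1-\varepsilon}N\log^dN+(w+l)^d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The claim in (2) for graphs without clocks follows from Lemma~\ref{lem:gap}, applied to two complete deterministic finite automata with their accepting states marked.

For the other claims, let $\Phi$ be a CNF formula with $\ell$ variables and $c$ clauses. Choose a large even constant $g$ and, after padding, divide the variables into $g$ equal groups. Put $D=2^{\ell/g}$ and identify the assignments to a group with the numbers $0\le\alpha<D$. We omit factors polynomial in $\ell+c$. It suffices to decide satisfiability in time $D^{g'}$ for some constant $g'<g$.

For $J\subseteq\{1,\dots,g\}$, define an automaton $A_J$ with a clock $z$ that is never reset and clocks $x_i$ for $i\in J$. Its locations are the pairs $(j,b)$ with $0\le j\le g+c$ and $b\in\{0,1\}$, without invariants. The initial location is $(0,1)$, and $(g+c,1)$ is marked. The actions are the pairs $(i,\alpha)$.
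\begin{itemize}
\item For $1\le i\le g$, the action $(i,\alpha)$ leads from $(i-1,b)$ to $(i,b)$ when $z=iD+\alpha$. It resets $x_i$ if $i\in J$.
\item Suppose that the assignment $\alpha$ to group $i$ satisfies clause $j$. Then the action $(i,\alpha)$ leads from $(g+j-1,b)$ to $(g+j,b')$ when $z=(g+j)D$. Here $b'=0$ if $i\in J$ and $x_i\ne(g+j-i)D-\alpha$, and $b'=b$ otherwise. This needs at most three transitions.
\end{itemize}
The automata $A_J$ are deterministic and have the same traces. A trace first chooses an assignment and then offers a witness for each clause, and $A_J$ checks the witnesses from the groups in $J$. So if $J\cup J'=\{1,\dots,g\}$, some trace leads both $A_J$ and $A_{J'}$ to their marked locations iff $\Phi$ is satisfiable.

The size of $A_J$ is $O(D)$. A reachable region is determined by its location, the integer reset times of the clocks $x_i$, and the position of the elapsed time among the integers up to $2(g+c)D$. Hence there are $O(D^{|J|+1})$ reachable regions, and the region graph has size $O(D^{|J|+2})$.

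For (1), take two copies of $A_{\{1,\dots,g\}}$ and add a loop with a fresh action at the marked location of one of them. They are timed bisimilar iff $\Phi$ is unsatisfiable. The assumed algorithm would run in time $D^{d+(g+2)(1-\varepsilon)}$, and the exponent is less than $g$ for large $g$.

For (2), let $J$ and $J'$ be the two halves of $\{1,\dots,g\}$ and apply Lemma~\ref{lem:gap}. The exponent is now $d+(g/2+2)(2-\varepsilon)$, which is again less than $g$ for large $g$.

For (3), let $P$ be the antichain of the $D$ assignments to the first group. For each assignment $\beta$ to the other groups, attach to a common root a path of $c$ edges. Its $j$-th edge has degree $P$ if $\beta$ satisfies clause $j$. Otherwise its degree is the set of those $\alpha\in P$ that satisfy clause $j$. Take two copies of this graph, and in one of them add a crisp loop with a fresh label at the end of every path. The roots are bisimilar in the cut $G_\alpha$ iff $\alpha$ does not extend to a satisfying assignment. By Lemma~\ref{lem:cuts}, their degree is $1$ iff $\Phi$ is unsatisfiable. We have $w=D$, $l\le c+1$ and $N=O(D^{g-1})$. For $g>\max\{d,2\}$, the total time would be $O(D^{g-\varepsilon})$.
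\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower}(2) together give a dichotomy.

\begin{corollary}\label{cor:dich}
Fix a finite residuated lattice, or $[0,1]$ with a left-continuous t-norm. If $\otimes=\wedge$, a representation of the greatest fuzzy bisimulation of a fuzzy timed automaton can be computed from its region graph in time $O_k(N\log^2N)$. Otherwise, under SETH, there is no $\varepsilon>0$ for which one of its values can be compared with a given degree in time $O(N^{2-\varepsilon})$, even for finite fuzzy graphs.
\end{corollary}

\section{Conclusions}\label{sec:conc}

The two restrictions of~\cite{Ng} turn out to be of different kinds. Finiteness can be relaxed to timed automata with any number of clocks, at a cost near-linear in the region graph. This removes the product construction from timed bisimilarity and determines the least number of clocks of a bisimilar automaton. The G\"odel t-norm can be replaced by any fixed finite Heyting algebra but, under SETH, by no residuated lattice whose multiplication is not idempotent.

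The region graph is exponential in the automaton, so timed bisimilarity remains EXPTIME-complete. Our lower bounds are conditional, and they leave a gap between the factors $w$ and $w^2$. We have not implemented the algorithm, and we leave open whether supports can be combined with zones in a similar way.

\end{document}
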